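# Learning GAI-Decompositions by Counting Wins and Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bigot, Fargier, Mengin and Zanuttini proved that rankings represented by GAI-decompositions of bounded degree are efficiently PAC-learnable. We give a short proof of their theorem, for the same algorithm and within the same bound on the number of examples. Adapting an argument of Chow, we show that such a ranking, ties included, is determined by one integer per table entry: the wins minus the losses of the objects which use that entry. The theorem then follows from a union bound. The same observation also yields a smaller bound on the number of examples.

## 1 INTRODUCTION

A recommender system working on a combinatorial set of objects can observe only a tiny fraction of its user's comparisons. It therefore needs a model of preferences which is compact and can be learnt from few observations. Generalised additively independent (GAI) decompositions [9, 1] are a standard candidate. They express a utility function as a sum of tables, each involving a few variables.

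Bigot, Fargier, Mengin and Zanuttini [4, Proposition 3] proved that the rankings induced by such decompositions are efficiently learnable in the *Probably Approximately Correct* (PAC) framework [13], even when the scopes of the tables are unknown. For $n$ Boolean variables and tables over at most $k$ of them, their algorithm returns an arbitrary solution of a linear system built from

$$O\left(\max\left(\frac1\varepsilon\log\frac1\delta,\ \frac{2^kn^{k+1}}{\varepsilon}\log\frac1\varepsilon\right)\right) \tag{1}$$

examples. Their proof has three stages. It bounds the VC-dimension of strict preference by a linear dependence argument, passes to three-valued comparisons using [3], and applies the theorem of Blumer et al. [6], which itself rests on Sauer's lemma and double sampling. The first stage can be shortened by viewing comparisons as halfspaces, as Ge, Juba and Vorobeychik [10] do for linear utilities, but the work is then still done by [6].

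In this paper, we replace all three stages with one identity and a union bound. The proof uses no VC theory, linear dependence, hyperplane arrangements or induction, and it needs no separate treatment of ties. Its only external ingredient is that linear programming is polynomial, which serves, as in [4], for the running time alone.

The underlying ideas are classical. The union bound is the "Occam's razor" argument [5]. Combining it with a count of Boolean threshold functions is a known way of learning those functions (see [11] for a recent account), and the count is commonly obtained from hyperplane arrangements (see [2]). The closest work to ours is that of Chow [8], extended to higher degrees by Bruck [7], who showed that a two-valued threshold function is determined by a few bounded integers. Proposition 2 is their argument, carried over to comparisons with three outcomes. Our contribution is to show that, applied directly to the GAI-tables, it is all that the theorem of [4] requires.

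Sections 2 and 3 fix the notation and recall the linear system. Section 4 proves the theorem. Section 5, which the proof does not need, reduces the number of examples further.

## 2 GAI-DECOMPOSITIONS

Let $X$ be a set of $n\ge1$ Boolean variables, and let $\chi$ be the set of the $2^n$ assignments to $X$, called *objects*. The restriction of an object $o$ to $Z\subseteq X$ is written $o[Z]$.

Fix $k\ge1$. An *entry* is a pair $(Z,z)$, where $Z\subseteq X$, $0<|Z|\le k$, and $z$ is an assignment to $Z$. Every entry can be specified by a sequence of $k$ literals, possibly with repetitions, so the number $K$ of entries satisfies

$$K\le(2n)^k.$$

**Definition 1** (GAI-decomposition)**.** *A* GAI-decomposition of degree at most $k$ *is a vector $U\in\mathbb R^K$ indexed by the entries. Its utility function is $u(o)=\sum_{0<|Z|\le k}U_{Z,o[Z]}$, and it* induces *the ranking defined by $o\succeq o'\Leftrightarrow u(o)\ge u(o')$. The set of all rankings induced in this way is written $G_k$.*

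This is the usual notion, with tables of equal scope added together and absent tables filled with zeros.

Let $\varphi(o)\in\{0,1\}^K$ indicate the entries *used* by $o$, namely those with $o[Z]=z$, so that $u(o)=U\cdot\varphi(o)$. For a couple $c=(o,o')$ of objects, put

$$\Delta(c)=\varphi(o)-\varphi(o')\in\{-1,0,1\}^K,\qquad s_U(c)=\operatorname{sgn}\bigl(U\cdot\Delta(c)\bigr).$$

Thus $s_U(c)$ is $1$, $0$ or $-1$ according as $o\succ o'$, $o\sim o'$ or $o\prec o'$ in the ranking induced by $U$.

## 3 REPRESENTATION OF EXAMPLES

From now on, the target is a ranking in $G_k$, induced by some unknown $U^*$.

**Definition 2** (example, consistency)**.** *An* example *is a couple $c$ together with its label $s_{U^*}(c)$. A decomposition $U$, or the ranking it induces, is* consistent *with a sample $E$ of examples if $s_U(c)=s_{U^*}(c)$ for every couple $c$ in $E$.*

**Definition 3** (linear system [4])**.** *The system $\Sigma_k(E)$, in the unknown $U\in\mathbb R^K$, has one constraint for each couple $c$ in $E$:*

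$$U\cdot\Delta(c)\ge1,\qquad U\cdot\Delta(c)=0\qquad\text{or}\qquad U\cdot\Delta(c)\le-1,$$

*according as the label of $c$ is $1$, $0$ or $-1$.*

In [4] the margin $1$ is an arbitrary constant $\sigma>0$, which only rescales the solutions.

**Proposition 1.** *The system $\Sigma_k(E)$ has a solution, and all its solutions are consistent with $E$.*

*Proof.* A large enough positive multiple of $U^*$ is a solution. Each constraint forces $U\cdot\Delta(c)$ to have the sign given by the label. □

## 4 LEARNING

We first count the rankings in $G_k$, and then deduce the theorem.

### 4.1 Number of Rankings

**Definition 4** (score)**.** *Let $L$ be a finite list of couples, possibly with repetitions. The* score *of $U$ on $L$ is the integer vector*

$$B_L(U)=\sum_{c\in L}s_U(c)\,\Delta(c).$$

Think of each couple as a match, won by the preferred object. Then the score of an entry is the number of wins minus the number of losses of the objects which use it.

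**Example 1.** *Let $n=2$ and $k=1$, so that the entries are $x_1,\bar x_1,x_2,\bar x_2$, and let every two objects meet once. In the ranking*

$$x_1x_2\succ x_1\bar x_2\sim\bar x_1x_2\succ\bar x_1\bar x_2,$$

*the objects have $3,0,0,-3$ net wins, and the score is $(3,-3,3,-3)$. Breaking the tie in favour of $x_1\bar x_2$ changes the score to $(4,-4,2,-2)$.*

The score determines the outcome of every match.

**Proposition 2.** *If $B_L(U)=B_L(V)$, then $s_U(c)=s_V(c)$ for all $c\in L$.*

*Proof.* We have

$$\sum_{c\in L}s_V(c)\,\bigl(U\cdot\Delta(c)\bigr)\;=\;U\cdot B_L(V)\;=\;U\cdot B_L(U)\;=\;\sum_{c\in L}\bigl|U\cdot\Delta(c)\bigr|.$$

Each term on the left is at most the corresponding term on the right, so equality holds term by term. Hence $s_V(c)=s_U(c)$ whenever $s_U(c)\ne0$, and by symmetry whenever $s_V(c)\neq0$. Otherwise both signs are $0$. □

**Corollary 1.** $|G_k|\le4^{nK}$.

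*Proof.* Let every two distinct objects meet once in $L$, so that $|L|=(4^n-2^n)/2$. By Proposition 2, distinct rankings have distinct scores. Each of the $K$ coordinates of a score is an integer between $-|L|$ and $|L|$, and so takes at most $4^n$ values. □

### 4.2 Algorithm

The learner is given $\varepsilon,\delta\in(0,1)$. The couples in its examples are drawn independently from an arbitrary, unknown distribution $D$ on $\chi\times\chi$. The *error* of $U$ is

$$\Pr_{c\sim D}\bigl[s_U(c)\ne s_{U^*}(c)\bigr].$$

It depends only on the ranking induced by $U$, and it counts the mistakes on $\succ$, $\sim$ and $\prec$ together. The class $G_k$ is *efficiently PAC-learnable* if some learner, for every target and every $D$, achieves error less than $\varepsilon$ with probability at least $1-\delta$, using time and a number of examples polynomial in $n$, $1/\varepsilon$ and $1/\delta$.

> **Algorithm 1: GAI-Learning** [4]
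>
> 1. Draw a sample $E$ of $m$ examples.
> 2. Return any solution of $\Sigma_k(E)$.

**Proposition 3** (main theorem)**.** *Let*

$$m=\left\lceil\frac{2^{k+1}n^{k+1}+\ln(1/\delta)}{\varepsilon}\right\rceil.$$

*With probability at least $1-\delta$, every decomposition of degree at most $k$ consistent with $E$ has error less than $\varepsilon$. For every constant $k$, the class $G_k$ is efficiently PAC-learnable by* GAI-Learning *with $m$ examples.*

*Proof.* A fixed ranking with error at least $\varepsilon$ is consistent with $E$ with probability at most $(1-\varepsilon)^m\le e^{-\varepsilon m}$. By Corollary 1 and $K\le(2n)^k$, the probability that some such ranking in $G_k$ is consistent with $E$ is at most

$$4^{nK}e^{-\varepsilon m}\le\exp\bigl(2^{k+1}n^{k+1}-\varepsilon m\bigr)\le\delta.$$

This proves the first claim, which applies to the output of the algorithm by Proposition 1.

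A feasible system of rational linear inequalities can be solved in time polynomial in its binary length [12]. Since $\Sigma_k(E)$ has $K$ unknowns, $m$ constraints and coefficients in $\{-1,0,1\}$, the running time is polynomial for constant $k$. □

This value of $m$ is within the bound (1), and does not need its factor $\log(1/\varepsilon)$. (As usual, that factor is read as being at least $1$; in [6] it is $\log(13/\varepsilon)$.) The proof of the theorem of [4] is therefore complete.

The bound on the VC-dimension stated in [4, Proposition 2] also follows, although we did not use it. Shattering $t$ couples by strict preference requires $2^t$ distinct rankings, so Corollary 1 gives $t\le2nK\le2^{k+1}n^{k+1}$.

## 5 REDUCING THE NUMBER OF EXAMPLES

A decomposition which makes few mistakes on a list has a score close to that of the target, and there are few such scores. Combining this remark with a variant of the double sampling argument of Vapnik and Chervonenkis [14] lowers $n^{k+1}$ to $n^k\log n$.

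**Proposition 4.** *Let $r=\lceil2K\ln(10K)+2\ln(1/\delta)\rceil$. Then Proposition 3 also holds with $m=\lceil3r/\varepsilon\rceil$. For constant $k$, this number of examples is in*

$$O\left(\frac{n^k\log(2n)+\log(1/\delta)}{\varepsilon}\right).$$

*Proof.* Let $p$ be the probability that some decomposition with error at least $\varepsilon$ is consistent with $m$ random examples. We must show $p\le\delta$.

Draw a list $L$ of $m+r$ independent couples from $D$. Call a set of $r$ positions an *error set* if, for some $V$, these are exactly the positions at which $s_V$ and $s_{U^*}$ differ. For such a $V$, the difference $B_L(V)-B_L(U^*)$ is a sum of $r$ vectors in $\{-2,\dots,2\}^K$. By Proposition 2, distinct error sets give distinct differences. Hence $L$ has at most $(4r+1)^K$ error sets.

If some decomposition with error at least $\varepsilon$ is correct on the first $m$ couples, fix one, chosen from these couples only. It is wrong on all the last $r$ couples with probability at least $\varepsilon^r$. So the last $r$ positions form an error set with probability at least $p\,\varepsilon^r$. By symmetry the same is true of any $r$ positions, and taking the expected number of error sets gives

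$$\binom{m+r}{r}\,p\,\varepsilon^r\le(4r+1)^K.$$

Finally, $\binom{m+r}{r}\varepsilon^r\ge(\varepsilon m/r)^r\ge e^r$ and $4r+1\le5r\le10K\,e^{r/(2K)}$. It follows that $p\le(10K)^Ke^{-r/2}\le\delta$. □

The argument of [4] also gives more than is stated there. It bounds the VC-dimension by $O(K)$, which leads to a term $K\log(1/\varepsilon)$ where Proposition 4 has $K\log K$. Neither of these two refinements implies the other; up to constants, ours is the smaller when $\varepsilon<1/K$.

## 6 CONCLUSION

We have shown that the learnability of GAI-decompositions of bounded degree comes down to one fact. Although the tables contain arbitrary real numbers, the ranking they induce is determined by $2n$ bits per entry, which record wins minus losses.

Our bounds hold for all consistent decompositions at once, so they also cover those selected by the minimization programs of [4, Section 5]. Moreover, Proposition 2 does not depend on the variables being Boolean or on the choice of scopes. For arbitrary finite domains and any fixed family of tables with $K$ entries in all, the same proof gives at most $|\chi|^{2K}$ rankings, so that $\lceil(2K\ln|\chi|+\ln(1/\delta))/\varepsilon\rceil$ examples suffice.

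We do not know whether the factor $\log K$ in Proposition 4 is necessary when the learner may return any consistent decomposition.
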